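\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\I}{\mathrm{i}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\hs}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\jj}{\langle j\rangle}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}

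\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Optimal Bandwidth of Perfectly Conducting Objects in Electromagnetic Chirality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scatterer is maximally electromagnetically chiral (em-chiral) if it is invisible to all fields of one helicity. No perfect conductor has this property, but optimized tubes come close to it near a design frequency. We determine, up to absolute constants, on how large a set of frequencies this can happen. For a conductor in a ball of radius $R$, consider the wave numbers $k$ in an octave at which the normalized em-chirality is at least $1-\eps$ and the averaged scattering cross section is at least $Q\pi R^2$. The largest possible relative measure of this set is of order $\min\{1,\eps^{1/2}Q^{-1/4}\}$. This holds uniformly for $kR\gtrsim1$ and for all cross sections between fixed small multiples of $k^{-2}$ and of $R^2$. Without any condition on the cross section, the optimal bandwidth in a fixed ball is of order $\sqrt\eps$. The upper bounds apply to every Lipschitz obstacle, and their order is attained by single tubes. In particular, a conducting tube can be nearly maximally em-chiral, and scatter appreciably, over almost a whole octave. The size needed for this is of the order of $1/\eps$ wavelengths.
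\end{abstract}

{\small\noindent
Mathematics subject classifications (MSC2020): 78A45, 49Q10, 78M40, 30E20\\
Keywords: Maxwell's equations, electromagnetic chirality, perfect conductor, tubular objects, bandwidth, Herglotz--Nevanlinna functions, thin wires\\
Short title: Optimal Bandwidth in Electromagnetic Chirality}

\section{Introduction}

A time-harmonic electromagnetic field in free space splits into two parts of opposite helicity, which for plane waves are the two circular polarizations. Electromagnetic chirality (em-chirality), introduced by Fernandez-Corbaton, Fruhnert and Rockstuhl \cite{FFR} and put into mathematical form in \cite{AHHK}, measures on a scale from $0$ to $1$ how differently a scatterer treats these two parts. A reciprocal scatterer reaches the value $1$ exactly when one helicity passes it undisturbed. Such an object would be a helicity filter for all directions of incidence at once.

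Objects of high em-chirality have been sought by numerical optimization at a fixed frequency \cite{AGK,FGKR,Garcia}. Arens, Griesmaier, Kn\"oller and Schurr \cite{AGKS} recently found perfectly conducting tubes with a normalized em-chirality of about $0.94$, and they proved that no perfect conductor attains the value $1$. Broadband circular polarizers are among the applications that motivate their work. Their frequency scans, like those for the helix of \cite{FFR}, show the em-chirality peaking at the design frequency. This raises the question whether a better shape could be nearly maximally em-chiral on a wide band, and at what price.

We answer this question up to absolute constants. Let $\eps$ be the distance of the em-chirality from its maximum, let $\beta$ be the relative bandwidth, and let $Q$ be the scattering cross section divided by the geometric cross section of an enclosing ball of radius at least $1/k$. Every perfect conductor satisfies
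\begin{equation}\label{eq:law}
  \eps\ \ge\ c\,\beta^2\sqrt Q ,
\end{equation}
whatever its shape, topology and size. Conversely, for the range of $Q$ described in the abstract, there are tubes for which the two sides of \eqref{eq:law} are comparable. We also show that giving up scattering strength does not remove the restriction: among all conductors in a fixed ball, the optimal bandwidth is of order $\sqrt\eps$.

The upper bounds come from causality. That the forward scattering amplitude gives rise to a Herglotz--Nevanlinna function is the basis of the extinction bounds in \cite{SGK,Gus}. That such a function cannot stay small on a band underlies the limitations in \cite{BLG} and the bounds for quasistatic cloaking in \cite{CM,CMW}; see \cite{MM} for a survey. It is also classical that the two helicities correspond to the two signs of the frequency \cite{BB}. Bounds on magnetoelectric polarizabilities at a single frequency have appeared in \cite{JC,Olmos}. We are not aware of an earlier bandwidth bound for em-chirality. The difficulty is that the measure is a quotient of Hilbert--Schmidt norms, whereas causality controls a trace. We handle the numerator by a truncation that preserves positivity near the band. To handle the denominator for weak scatterers, we bound a capacity of the conductor by its averaged forward amplitude.

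The lower bounds use clouds of small helices, as in Lindman's experiments \cite{Lindman}. Their electric and magnetic moments are balanced as in Wheeler's antenna \cite{Wheeler}. The wire radius follows the critical scaling of Cioranescu and Murat \cite{CioMur}, which was analyzed for Maxwell's equations and straight parallel wires in \cite{BF,SW}. We prove the version for curved wires that we need. To reach the optimal order, we distribute the resonance frequencies over the band and place different resonances in different parts of the ball.

Section~\ref{sec:setting} describes the scattering problem and states the results. The upper bounds are proved in Section~\ref{sec:upper}. In Section~\ref{sec:medium} we identify dispersive media that are limits of perfectly conducting tubes, and in Section~\ref{sec:design} we design such a medium with optimal bandwidth. Conclusions follow, and the appendix contains a resolvent estimate used in Section~\ref{sec:design}.

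\section{The Scattering Problem and the Bandwidth of a Scatterer}\label{sec:setting}

An \emph{obstacle} is a nonempty bounded open set $D\subseteq\RR^3$ with Lipschitz boundary such that $\RR^3\setminus\overline D$ is connected. It may have several components. We say that $D$ lies in the ball $B_R=\{|x|<R\}$ if $\overline D\subseteq B_R$. A \emph{tube} is a $C^1$ obstacle formed by the normal discs of radius $r(\tau)>0$ along a smooth embedded arc $\gamma(\tau)$, closed by two hemispherical caps. Objects of this kind form the design space in \cite{AGKS}.

For $\varphi\in L^2_t(\Sph)$ and $z\in\CC$ let
\[
  E^i_z[\varphi](x)=\int_{\Sph}\varphi(d)\,\E^{\I z\,d\cdot x}\D s(d).
\]
At a wave number $k>0$, the field scattered by the perfect conductor $D$ is the radiating solution of $\curl\curl E^s=k^2E^s$ in $\RR^3\setminus\overline D$ with $\nu\times(E^s+E^i_k[\varphi])=0$ on $\partial D$. The far field operator $\cF_D(k)$ and its dimensionless version $T_D(k)$ are defined by
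\[
  E^s(x)=\frac{\E^{\I k|x|}}{4\pi|x|}\Big(\big(\cF_D(k)\varphi\big)(x/|x|)+O(|x|^{-1})\Big),
  \qquad T_D(k)=\frac{k}{16\pi^2}\,\cF_D(k).
\]
The operator $T=T_D(k)$ is nonzero and of trace class, and $1+2\I T$ is unitary (see \cite{CK,Monk}). Thus
\begin{equation}\label{eq:unitary}
  \imag T:=\frac{T-T^*}{2\I}=T^*T .
\end{equation}
The scattering cross section, averaged over all directions and polarizations of an incident plane wave, is $\sigma_D(k)=2\pi k^{-2}\|T_D(k)\|_\hs^2$.

Let $V^\pm\subseteq L^2_t(\Sph)$ be the spaces of densities with $\I\,d\times\varphi(d)=\pm\varphi(d)$, and let $\cP^\pm$ be the orthogonal projections onto them. For $\varphi\in V^\pm$ we have $\curl E^i_k[\varphi]=\pm kE^i_k[\varphi]$. Complex conjugation exchanges $V^+$ and $V^-$. Write $T^{pq}=\cP^pT\cP^q$. Reciprocity gives $\|T^{+-}\|_\hs=\|T^{-+}\|_\hs$, so the normalized em-chirality measure that is optimized in \cite{AGKS} is
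\begin{equation}\label{eq:J}
\begin{aligned}
  \cJ_D(k)&=\frac{\big(\|T\|_\hs^2-2\|T^{++}\|_\hs\|T^{--}\|_\hs-2\|T^{+-}\|_\hs\|T^{-+}\|_\hs\big)^{1/2}}{\|T\|_\hs}\\
  &=\frac{\big|\,\|T^{++}\|_\hs-\|T^{--}\|_\hs\big|}{\|T\|_\hs}.
\end{aligned}
\end{equation}
We will use two elementary consequences:
\begin{equation}\label{eq:Jbounds}
  \frac{\min_{p}\|T^{pp}\|_\hs}{\|T\|_\hs}\ \le\ 1-\cJ_D(k)\ \le\ 2\,\frac{\|T^{--}\|_\hs}{\|T^{++}\|_\hs}+\frac{\|T^{+-}\|^2_\hs}{\|T^{++}\|^2_\hs}.
\end{equation}

The operator $T_D(k)$ does not change when $D$ and the wavelength are scaled together. We therefore choose the central wave number to be $1$ and work in the octave
\[
  I=[\tfrac23,\tfrac43].
\]
For a central wave number $k_0$, the radius $R$ below has to be replaced by $k_0R$.

\begin{definition}
For $0<\eps<1$, $Q\ge0$ and $R>0$, the \textbf{optimal bandwidth} is
\[
  \cB(\eps,Q,R)=\sup_D\ \big|\{k\in I:\ \cJ_D(k)\ge1-\eps,\ \ \sigma_D(k)\ge Q\pi R^2\}\big| ,
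\]
where $D$ runs through all obstacles in $B_R$ and $|\cdot|$ denotes Lebesgue measure.
\end{definition}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,Q_0>0$ such that
\[
  c\,\min\{1,\eps^{1/2}Q^{-1/4}\}\ \le\ \cB(\eps,Q,R)\ \le\ C\,\min\{1,\eps^{1/2}Q^{-1/4}\}
\]
for all $0<\eps<1$, $R\ge1$ and $Q_0R^{-2}\le Q\le Q_0$. The upper bound holds for all $Q>0$.
\end{theorem}

\begin{theorem}\label{thm:weak}
There are absolute constants $c,C>0$ such that, for all $0<\eps<1$ and $R>0$,
\[
  c\,\min\big\{1,\sqrt{(1+R)\,\eps}\,\big\}\ \le\ \cB(\eps,0,R)\ \le\ C\,(1+R)^2\sqrt\eps .
\]
\end{theorem}

Both lower bounds are realized by tubes, on sets that nearly fill an interval. For $0<\beta\le\frac23$ let $I_\beta=[1-\beta/2,1+\beta/2]$.

\begin{theorem}\label{thm:tubes}
For every $\theta\in(0,1)$ there are $c_\theta,C_\theta>0$ with the following properties.
\begin{itemize}
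\item[(a)] Let $R\ge1$, $\frac12\le s\le\frac R2$ and $\beta^2s/R\le c_\theta$. There is a tube $D$ in $B_R$ such that
\[
  \cJ_D(k)\ge1-C_\theta\,\beta^2s/R\qquad\text{and}\qquad\|T_D(k)\|_\hs\ge c_\theta\,s
\]
for all $k\in I_\beta$ outside a set of measure at most $\theta\beta$.
\item[(b)] Let $0<R<1$ and $\beta^2\le c_\theta$. There is a tube $D$ in $B_R$ such that $\cJ_D(k)\ge1-C_\theta\beta^2$ for all $k\in I_\beta$ outside a set of measure at most $\theta\beta$.
\end{itemize}
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(i)] Take $\beta=\frac23$ and $s=\frac12$. Then a tube in a ball of radius $O(1/\eps)$ has $\cJ_D\ge1-\eps$ on $99\%$ of the octave, with a cross section of at least a fixed multiple of the squared wavelength. By \eqref{eq:tradeoff} below, no conductor in a ball of radius $o(1/\eps)$ can do this.
\item[(ii)] By Theorem~\ref{thm:main}, a conductor that scatters a fixed fraction of the radiation falling on $B_R$, $R\ge1$, throughout a fixed band cannot be arbitrarily close to maximal em-chirality throughout that band, however large $R$ is.
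\item[(iii)] After a rescaling, Theorem~\ref{thm:tubes} shows that the supremum of $\cJ_D(k)$ over the tubes in any ball equals $1$ at every $k$. By \cite{AGKS} it is not attained.
\end{itemize}
\end{remark}

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. In Section~\ref{sec:upper} the implied constants are absolute.

\section{The Upper Bounds for the Bandwidth}\label{sec:upper}

Fix an obstacle $D$ in $B_R$. We first extend the scattering problem to complex wave numbers. Let $X=H(\curl,\RR^3)$ and $X_D=\{U\in X:U=0\text{ in }D\}$. For $\imag z>0$ consider the bilinear form
\[
  \cA_z(U,V)=\int_{\RR^3}\big(\curl U\cdot\curl V-z^2\,U\cdot V\big)\D x .
\]
It satisfies $\imag\big(-z^{-1}\cA_z(U,\overline U)\big)=\imag z\,\big(|z|^{-2}\|\curl U\|_{L^2}^2+\|U\|_{L^2}^2\big)$. By the Lax--Milgram lemma, for each $U\in X$ there is a unique $\cE_zU\in U+X_D$ such that $\cA_z(\cE_zU,\cdot)$ vanishes on $X_D$. We set
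\[
  t_z(U,V)=t^D_z(U,V)=\cA_z(\cE_zU,V)=\cA_z(\cE_zU,\cE_zV).
\]
Both $\cE_zU$ and $t_z(U,V)$ depend only on the values of $U$ and $V$ in $D$. They extend to fields that are only locally in $X$ by means of a smooth cutoff $\chi$. We take $\chi=1$ near $\overline{B_R}$, with support in $B_{R+1}$ and with derivatives bounded independently of $R$. The definitions give
\begin{equation}\label{eq:t}
  \imag\frac{-t_z(U,\overline U)}{z}\ge0,\qquad
  t_{-\overline z}(U,V)=\overline{t_z(\overline U,\overline V)},\qquad
  |t_z(U,V)|\lesssim\frac{\|U\|_X\|V\|_X}{\imag z},
\end{equation}
the last for $\frac13\le|z|\le2$. The form $t_z$ is holomorphic in $z$.

By the limiting absorption principle \cite{PWW}, $\cE_zU$ extends continuously in $H_{\rm loc}(\curl)$ to $z\in\RR\setminus\{0\}$. For $k>0$ the field $-\cE_kE^i_k[\varphi]$ is the scattered field outside $D$. The distribution $(\curl\curl-z^2)\cE_zU=t_z(U,\cdot)$ is supported in $\overline D$, and $\cE_zU$ is its convolution with the dyadic Green's function. Taking far fields yields
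\begin{equation}\label{eq:Tt}
  \big(T_D(k)\varphi,\psi\big)=-\frac{k}{16\pi^2}\,t_k\big(E^i_k[\varphi],\overline{E^i_k[\psi]}\big).
\end{equation}
For $\imag z>0$ the same representation gives
\begin{equation}\label{eq:decay}
  |\cE_zU(x)|+|\curl\cE_zU(x)|\le C(z,R)\,\|\cE_zU\|_X\,\frac{\E^{-|x|\imag z}}{|x|},\qquad|x|\ge R+2 .
\end{equation}

Let $e(d)\in\CC^3$ be a unit vector with $\I\,d\times e(d)=e(d)$, chosen measurably in $d$. The averaged forward amplitude is
\[
  h(z)=-\frac{1}{16\pi^2z}\int_{\Sph}t_z\big(e(d)\,\E^{\I z\,d\cdot x},\ \overline{e(d)}\,\E^{-\I z\,d\cdot x}\big)\D s(d).
\]
This one function describes both helicities. Indeed, \eqref{eq:t}, \eqref{eq:Tt} and \eqref{eq:unitary} show that for $k>0$
\begin{equation}\label{eq:hpm}
  h(k)=\frac{\tr T^{++}(k)}{k^2},\qquad h(-k)=-\frac{\overline{\tr T^{--}(k)}}{k^2},\qquad
  \imag h(\pm k)=\frac{\|T(k)\cP^\pm\|_\hs^2}{k^2}.
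\end{equation}
We measure the strength of the obstacle by the number
\[
  m=\imag h(\I).
\]
The main result of this section says that $m$ controls both helicities from below, and the whole far field operator from above.

\begin{theorem}\label{thm:levels}
We have $m>0$ and $\int_I\|T(k)\|_\hs^2\D k\lesssim m$. Moreover, for all $\lambda>0$ and $p\in\{+,-\}$,
\begin{align}
  \big|\{k\in I:\|T^{pp}(k)\|_\hs\le\lambda\}\big|&\lesssim(1+R)\,\lambda/m,\label{eq:small}\\
  \big|\{k\in I:\|T(k)\|_\hs>\lambda\}\big|&\lesssim(1+R)^3\,m/\lambda.\label{eq:large}
\end{align}
\end{theorem}

We prepare the proof with three lemmas. The first is a version of the energy argument for the forward amplitude (compare \cite{Gus}). We need the explicit lower bound that it provides.

\begin{lemma}\label{lem:herglotz}
Let $\imag z>0$, $d\in\Sph$, $e=e(d)$ and $0<\alpha<1$. Then $v=\E^{-\I\alpha z\,d\cdot x}\,\cE_z(e\,\E^{\I\alpha z\,d\cdot x})$ belongs to $X$, and
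\begin{equation}\label{eq:energy}
  \imag\frac{-t_z(e\,\E^{\I\alpha z\,d\cdot x},\overline e\,\E^{-\I\alpha z\,d\cdot x})}{z}
  \ \ge\ \imag z\,\Big(\frac{\|\curl v\|_{L^2}^2}{|z|^2}+\|d\cdot v\|_{L^2}^2\Big).
\end{equation}
In particular, $\imag h\ge0$ in the upper half-plane.
\end{lemma}

\begin{proof}
By \eqref{eq:decay}, $v$ and $\curl v$ decay exponentially. Since $v=e$ in $D$, we may replace the second argument of $t_z$ by $\E^{-\I\alpha z\,d\cdot x}\,\overline v$ times a cutoff. Letting the cutoff tend to $1$, we find that the value of $t_z$ is
\begin{multline*}
  \int\Big((\curl v+\I\alpha z\,d\times v)\cdot(\curl\overline v-\I\alpha z\,d\times\overline v)-z^2|v|^2\Big)\D x\\
  =\|\curl v\|_{L^2}^2+bz-z^2\big(\|v\|_{L^2}^2-\alpha^2\|d\times v\|_{L^2}^2\big)
\end{multline*}
with a real number $b$. As $|v|^2-\alpha^2|d\times v|^2\ge|d\cdot v|^2$, this proves \eqref{eq:energy}. The last claim follows as $\alpha\to1$.
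\end{proof}

By the Herglotz representation, $\imag h(z)=\imag z\,\big(a+\int_\RR|\tau-z|^{-2}\D\mu(\tau)\big)$ with $a\ge0$ and a positive measure $\mu$, whose density away from $0$ is $\pi^{-1}\imag h$. Together with \eqref{eq:hpm}, this gives
\begin{equation}\label{eq:hfacts}
  \int_I\|T\|_\hs^2\D k\lesssim m,\qquad
  \imag h(z)\gtrsim m\imag z\ \ (|z|\le2),\qquad
  y\imag h(\I y)\le m\ \ (0<y\le1).
\end{equation}

Next let $e_1,e_2,e_3$ be the constant coordinate fields, and define the capacity
\[
  \kappa=\sum_{j=1}^3\|u_j\|_X^2>0,\qquad u_j=\cE_\I e_j .
\]
The field $\cE_\I U$ has the least $X$-norm among all fields that equal $U$ in $D$. Comparing it with $\chi\sum_jU_ju_j$ gives
\begin{equation}\label{eq:mult}
  \|\cE_\I U\|_X\lesssim\kappa^{1/2}\|U\|_{C^1(B_{R+1})}.
\end{equation}
The right-hand side of \eqref{eq:energy} controls only one component of $v$. The next lemma shows that averaging over $d$ makes up for this.

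\begin{lemma}\label{lem:capacity}
There holds $\kappa\lesssim(1+R)^2\,m$.
\end{lemma}

\begin{proof}
Assume first that $R=1$. Let $0<\delta<\frac12$ and $\alpha=1-\delta^4$. For $d\in\Sph$ let $v_d$ be the field from Lemma~\ref{lem:herglotz} with $z=\I$, and put $q(d)^2=\|\curl v_d\|_{L^2}^2+\|d\cdot v_d\|_{L^2}^2$. By \eqref{eq:mult}, replacing $\alpha$ by $1$ changes the left-hand side of \eqref{eq:energy} by $O(\kappa\delta^4)$. Hence
\begin{equation}\label{eq:q}
  \int_{\Sph}q(d)^2\D s(d)\lesssim m+\kappa\delta^4 .
\end{equation}
From \eqref{eq:decay}, \eqref{eq:mult} and $\int_{\Sph}\E^{2\alpha\rho\,d\cdot\omega}\D s(\omega)\lesssim\E^{2\alpha\rho}/\rho$ we also get
\begin{equation}\label{eq:vlog}
  \|v_d\|_{L^2}^2\lesssim\kappa\Big(1+\int_3^\infty\E^{-2(1-\alpha)\rho}\,\frac{\mathrm d\rho}{\rho}\Big)\lesssim\kappa\log(1/\delta).
\end{equation}

Let $u_d=\cE_\I e(d)=\sum_j(e(d)\cdot e_j)\,u_j$. This field is orthogonal to $X_D$, and $v_d-u_d\in X_D$. Therefore
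\[
  \|u_d\|_X^2=(\curl v_d,\curl u_d)_{L^2}+(\widehat v_d,\widehat u_d)_{L^2},
\]
where the hat denotes the unitary Fourier transform. The first term is at most $\kappa^{1/2}q(d)$ in modulus. We split the second into the regions $S_d=\{\xi:|d\cdot\xi|\le\delta|\xi|\}$ and $\RR^3\setminus S_d$. The identity $(d\cdot\xi)\,\widehat v=(d\cdot\widehat v)\,\xi-d\times(\xi\times\widehat v)$ shows that
\[
  |\widehat v_d|\le\delta^{-1}\big(|d\cdot\widehat v_d|+|\xi|^{-1}|\xi\times\widehat v_d|\big)\qquad\text{outside }S_d .
\]
By \eqref{eq:decay} we have $\|u_d\|_{L^1}\lesssim\kappa^{1/2}$, and so $\int(1+|\xi|^{-2})|\widehat u_d|^2\D\xi\lesssim\kappa$. Consequently,
\[
  \|u_d\|_X^2\lesssim\delta^{-1}\kappa^{1/2}q(d)+\|v_d\|_{L^2}\Big(\sum_j\int_{S_d}|\widehat u_j|^2\D\xi\Big)^{1/2}.
\]
Now integrate over $d$. The left-hand side gives $4\pi\kappa/3$, because the mean of $e(d)\overline{e(d)}^\top$ is one third of the identity matrix. For fixed $\xi\ne0$, the directions $d$ with $\xi\in S_d$ form a set of area $4\pi\delta$. With the Cauchy--Schwarz inequality, \eqref{eq:q} and \eqref{eq:vlog} we arrive at
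\[
  \kappa\lesssim\delta^{-1}(\kappa m)^{1/2}+\kappa\Big(\delta+\sqrt{\delta\log(1/\delta)}\Big).
\]
For a small absolute constant $\delta$ the last term can be absorbed, and $\kappa\lesssim m$ follows.

For general $R$ put $y=1/(1+R)$, so that $yD$ lies in $B_1$. A change of variables and \eqref{eq:hfacts} show that the quantities belonging to $yD$ satisfy
\[
  \kappa_{yD}=y\sum_jt^D_{\I y}(e_j,e_j)\ge y^3\kappa,\qquad m_{yD}=y^2\imag h(\I y)\le y\,m .
\]
The assertion thus follows from $\kappa_{yD}\lesssim m_{yD}$.
\end{proof}

The third lemma localizes the principle that a Herglotz--Nevanlinna function cannot stay small on a band. For $x_0\in\RR$ let $\Delta_\rho=\{z:|z-x_0|<\rho,\ \imag z>0\}$.

\begin{lemma}\label{lem:halfdisc}
There is an absolute constant $\delta_0>0$ with the following property. Let $g$ be holomorphic in $\Delta_{2/3}$ and continuous on its closure, with $\imag g\ge0$ on the diameter. Suppose that $\imag g(z)\ge A\,(\imag z-\delta_0/\imag z)$ in $\Delta_{2/3}$ for some $A>0$. Then, for all $\lambda>0$,
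\[
  \big|\{x\in\RR:\ |x-x_0|\le\tfrac13,\ |g(x)|\le\lambda\}\big|\lesssim\lambda/A .
\]
\end{lemma}

\begin{proof}
The harmonic function $\imag g-A\imag z$ is nonnegative on the diameter, and it is at least $-A\delta_0/\imag\zeta$ at points $\zeta$ of the semicircle. By odd reflection, the Poisson kernel of $\Delta_{2/3}$ is $O(\imag z\imag\zeta)$ for such $\zeta$ and $z\in\Delta_{1/2}$. If $\delta_0$ is small, it follows that $\imag g(z)\ge\frac A2\imag z$ in $\Delta_{1/2}$.

Hence $\real\big(\lambda/(\lambda-\I g)\big)$ is a nonnegative harmonic function in $\Delta_{1/2}$ that is continuous up to the boundary. It is at least $\frac14$ where $|g|\le\lambda$, and at most $8\lambda/A$ at $x_0+\I/4$. The harmonic measure of $\Delta_{1/2}$ at this point has a density that is bounded below on $[x_0-\frac13,x_0+\frac13]$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:levels}]
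The first two assertions are contained in Lemma~\ref{lem:capacity} and \eqref{eq:hfacts}. For the others we write $t_z$ as an operator. Let $Y=H^3(\RR^3,\CC^3)$. By \eqref{eq:mult}, $\cE_\I:Y\to X$ is a Hilbert--Schmidt operator with
\[
  \|\cE_\I\|_\hs^2=(2\pi)^{-3}\sum_j\int_{\RR^3}\frac{\|\cE_\I(e_j\E^{\I\xi\cdot x})\|_X^2}{(1+|\xi|^2)^3}\D\xi\lesssim\kappa .
\]
Define $G(z):Y\to Y$ by
\[
  (G(z)U,V)_Y=-\frac{t_z(U,\overline V)}{16\pi^2z}=-\frac{t_z(\cE_\I U,\overline{\cE_\I V})}{16\pi^2z}.
\]
The second expression shows that $G(z)$ is of trace class, holomorphic, and continuous in trace norm up to $\RR\setminus\{0\}$. By \eqref{eq:t} and Lemma~\ref{lem:capacity},
\begin{equation}\label{eq:G}
  \imag G(z)\ge0,\qquad\text{and}\qquad\|G(z)\|_1\lesssim\frac{(1+R)^2m}{\imag z}\quad\text{for }\tfrac13\le|z|\le2 .
\end{equation}
With $H_z:L^2_t(\Sph)\to Y$, $H_z\varphi=\chi E^i_z[\varphi]$, we have
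\[
  T(k)=k^2H_k^*G(k)H_k,\qquad h(z)=\tr\big(\cP^+H_{\overline z}^*\,G(z)H_z\cP^+\big).
\]

\emph{Proof of \eqref{eq:large}.} We use a classical determinant argument (compare \cite{dB}). Since $\imag G\ge0$,
\[
  |\det(1-\I G/\lambda)|^2=\det\big(1+2\lambda^{-1}\imag G+\lambda^{-2}G^*G\big)\ge1+\lambda^{-2}\|G\|_\hs^2 .
\]
So $\log|\det(1-\I G/\lambda)|$ is nonnegative and harmonic in the upper half-plane. It is at least $\frac12\log2$ where $\|G\|_\hs>\lambda$, and at most $\|G(\I)\|_1/\lambda$ at $z=\I$. Poisson's inequality gives
\[
  \big|\{k\in I:\|G(k)\|_\hs>\lambda\}\big|\lesssim(1+R)^2m/\lambda .
\]
For $k\in I$ the Agmon--H\"ormander estimate $\int_{B_\rho}|E^i_k[\varphi]|^2\D x\lesssim\rho\|\varphi\|^2$ \cite[Thm.~7.1.26]{Hor}, applied also to derivatives, yields $\|H_k\|^2\lesssim1+R$. Thus $\|T(k)\|_\hs\lesssim(1+R)\|G(k)\|_\hs$, and \eqref{eq:large} follows.

\emph{Proof of \eqref{eq:small}.} Let $\Pi_n$ be the orthogonal projection onto the fields in $V^+$ that are combinations of vector spherical harmonics of degree at most $n$. Its rank is $n(n+2)$. Put $h_n(z)=\tr(\Pi_nH_{\overline z}^*G(z)H_z\Pi_n)$. As in \eqref{eq:hpm}, $k^2h_n(k)$ and $-k^2\overline{h_n(-k)}$ are traces of compressions of $T(k)$ to subspaces of $V^+$ and $V^-$ of dimension $n(n+2)$. Therefore
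\begin{equation}\label{eq:hn}
  \imag h_n(\pm k)\ge0\quad(k>0),\qquad|h_n(\pm k)|\lesssim n\,\|T^{\pm\pm}(k)\|_\hs\quad(k\in I).
\end{equation}
The Cartesian components of a density in the range of $\cP^+-\Pi_n$ are orthogonal to all polynomials of degree less than $n$. Expanding $\E^{\I z\,d\cdot x}$ and using $\sum_{j\ge n}u^j/j!\le\E^{\E u-n}$ for $u\ge0$, we find $\|H_z(\cP^+-\Pi_n)\|\le\E^{C(1+R)-n}$ for $|z|\le2$. By \eqref{eq:G},
\[
  |h(z)-h_n(z)|\le\E^{C'(1+R)-2n}\,\frac{m}{\imag z},\qquad\tfrac13\le|z|\le2 .
\]
In view of \eqref{eq:hfacts} we can choose $n\asymp1+R$ such that $g=h_n$ satisfies the hypotheses of Lemma~\ref{lem:halfdisc} with $A\asymp m$, both for $x_0=1$ and for $x_0=-1$. That lemma and \eqref{eq:hn} give \eqref{eq:small}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:weak}]
Let $s>0$, and let $K\subseteq I$ be a set of positive measure on which $\cJ_D\ge1-\eps$ and $\|T\|_\hs\ge s$. By Theorem~\ref{thm:levels} and Chebyshev's inequality, $\|T\|_\hs^2\lesssim m/|K|$ on at least half of $K$. There, \eqref{eq:Jbounds} gives
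\[
  \min_p\|T^{pp}\|_\hs\le\eps\|T\|_\hs\le\frac\eps s\,\|T\|_\hs^2\lesssim\frac{\eps\,m}{s\,|K|}.
\]
Now \eqref{eq:small} implies
\begin{equation}\label{eq:tradeoff}
  s\,|K|^2\lesssim(1+R)\,\eps .
\end{equation}
The condition $\sigma_D\ge Q\pi R^2$ allows us to take $s\asymp\sqrt Q\,R$. This proves the upper bound in Theorem~\ref{thm:main}.

If we only know that $\cJ_D\ge1-\eps$ on $K$, then at each point of $K$ either $\|T\|_\hs>\lambda$ or $\min_p\|T^{pp}\|_\hs\le\eps\lambda$. Hence $|K|\lesssim(1+R)^3m/\lambda+(1+R)\eps\lambda/m$. The choice $\lambda=(1+R)m/\sqrt\eps$ proves the upper bound in Theorem~\ref{thm:weak}.
\end{proof}

\section{The Media Generated by Thin Helices}\label{sec:medium}

In this section we approximate certain dispersive media by tubes. All limits are taken at imaginary wave numbers, where the problem is coercive. We return to real wave numbers in Lemma~\ref{lem:real}.

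By a \emph{medium} we mean a holomorphic family $\cM_z$, $\imag z>0$, of bounded symmetric bilinear forms on $X$ that depend only on the values of their arguments in $B_R$. We require that $\imag(-z^{-1}\cM_z(U,\overline U))\ge0$, and that $\cM_{\I y}(U,U)\ge0$ for real $U$. Given $U\in X$, there is a unique $W\in X$ with $\cA_z(W,\cdot)=\cM_z(U-W,\cdot)$, and we set $t^\cM_z(U,V)=\cA_z(W,V)$.

\begin{definition}
A medium $\cM$ is \textbf{attainable} if there are tubes $D_n$ in $B_R$ such that $t^{D_n}_z(U,V)\to t^\cM_z(U,V)$ for all $U,V\in X$ and $\imag z>0$.
\end{definition}

The forms $t^D_z$ are bounded uniformly in $D$ and locally uniformly in $z$. By polarization and Vitali's theorem, it suffices to check convergence for $z=\I y$ with rational $y>0$ and for $U=V$ in a countable dense set of real fields. A diagonal argument then shows that attainability is preserved under pointwise limits of the forms $t^\cM_z$. Put
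\[
  \lambda_L(z)=\frac2z\tan\frac{zL}2-L .
\]

\begin{theorem}\label{thm:medium}
Consider the forms
\[
  -c\int_\Omega\Big(\lambda_L(z)\,(aU+b\curl U)\cdot(aV+b\curl V)+4b^2Lz^2\,U\cdot V\Big)\D x ,
\]
where $\Omega$ is a ball with $\overline\Omega\subseteq B_R$, $a,c,L>0$ and $b\ge0$. Every finite sum of such forms is an attainable medium.
\end{theorem}

We first treat one wire, then a cloud of wires, and finally let the wires shrink to small helices. Let $\gamma:[0,L]\to\RR^3$ be a smooth embedded arc parametrized by arc length, and let $N_\delta(\gamma)$ be its $\delta$-neighborhood. For smooth fields $U,V$ let $f_n,g_n$ be the coefficients of $f=U(\gamma)\cdot\gamma'$ and $g=V(\gamma)\cdot\gamma'$ in the basis $\sqrt{2/L}\,\sin(n\pi\tau/L)$. Define
\[
  w^\gamma_z(U,V)=\sum_{n=1}^\infty\frac{z^2}{z^2-(n\pi/L)^2}\,f_n\,g_n .
\]
As a form in $(f,g)$ this is bounded on $H^{-1}(0,L)$.

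In the next two proofs all fields are real, $z=\I y$, and we omit the index $z$. Let $\|\cdot\|_*$ be the norm on $X^*$ dual to $\cA(\cdot,\cdot)^{1/2}$. By Fourier transformation,
\begin{equation}\label{eq:dual}
  \|J\|_*^2=\langle J,\Phi*J\rangle+y^{-2}\langle\dive J,\Phi*\dive J\rangle,\qquad\Phi(x)=\frac{\E^{-y|x|}}{4\pi|x|}.
\end{equation}

\begin{lemma}\label{lem:wire}
Let $Z\in C_c^\infty(\RR^3,\RR^3)$, $r=\E^{-2\pi\ell}$ and $\delta=\ell^{-3}$. The following hold as $\ell\to\infty$, uniformly with respect to translations of $\gamma$.
\begin{itemize}
\item[(a)] There is a field $W\in X$ that equals $Z$ in $N_{3r}(\gamma)$, vanishes outside $N_\delta(\gamma)$, and satisfies $\ell\,\cA(W,W)\to w^\gamma(Z,Z)$.
\item[(b)] Let $J=w^\gamma(Z,\cdot)$, regarded as a distribution, and let $J_r=J*\vartheta_r$ with $\vartheta_r=\mathbf 1_{B_r}/|B_r|$. Then $J_r$ is a bounded function vanishing outside $N_r(\gamma)$, and $\ell^{-1}\|J_r\|_*^2\to w^\gamma(Z,Z)$.
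\end{itemize}
\end{lemma}

\begin{proof}
Let $f=Z(\gamma)\cdot\gamma'$, and let $\iota$ solve $\iota-y^{-2}\iota''=f$ with $\iota(0)=\iota(L)=0$. Put $\phi=-y^{-2}\iota'$, so that $f-\phi'=\iota$. Then
\[
  J(V)=\int_0^L\iota\,V(\gamma)\cdot\gamma'\D\tau,\qquad
  w^\gamma(Z,Z)=\int_0^L\big(\iota^2+y^{-2}\iota'^2\big)\D\tau=\int_0^L\big(\iota^2+y^2\phi^2\big)\D\tau .
\]

(a) Extend $\gamma$ and $\phi$ smoothly a little beyond $[0,L]$. Near $\gamma$ define a function $u$ by $u(\gamma(\tau)+\xi)=\phi(\tau)+Z(\gamma(\tau))\cdot\xi$ for $\xi\perp\gamma'(\tau)$. On $\gamma$ we have $u=\phi$ and $Z-\nabla u=\iota\gamma'$. Let $\psi$ equal $1$ in $N_{3r}(\gamma)$, $0$ outside $N_\delta(\gamma)$, and $\log(\delta/\dist(x,\gamma))/\log(\delta/(3r))$ in between. Set
\[
  W=\psi Z+u\nabla\psi,\qquad\text{so that}\qquad\curl W=\psi\curl Z+\nabla\psi\times(Z-\nabla u).
\]
The terms with an undifferentiated $\psi$ have $L^2$-norm $O(\delta)$. The measures $\ell\,|\nabla\psi|^2\D x$ converge weakly to arc length on $\gamma$. The two end caps contribute nothing in the limit, and elsewhere $\nabla\psi\perp\gamma'$. Hence $\ell\,\cA(W,W)\to\int(\iota^2+y^2\phi^2)\D\tau$.

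(b) Since $\iota$ vanishes at the end points, $\dive J$ is the line charge on $\gamma$ with density $\iota'$. The kernel $\Phi_r=\Phi*\vartheta_r*\vartheta_r$ satisfies $0\le\Phi_r\le C/r$, and by the mean value property
\begin{equation}\label{eq:mean}
  \Phi_r(x)=(1+O(r^2))\,\Phi(x),\qquad|x|>2r ,
\end{equation}
with a factor that does not depend on $x$. Moreover $|\gamma(\tau)-\gamma(\tau')|/|\tau-\tau'|$ is bounded below and tends to $1$ on the diagonal. It follows that $\ell^{-1}\iint\Phi_r(\gamma(\tau)-\gamma(\tau'))\,g(\tau)g(\tau')\D\tau\D\tau'\to\int g^2\D\tau$ for smooth $g$. Apply this in \eqref{eq:dual} to the components of $\iota\gamma'$ and to $\iota'$.
\end{proof}

\begin{lemma}\label{lem:cloud}
Let finitely many arcs $\gamma_j$, balls $\Omega_j$ with $\overline{\Omega_j}+\gamma_j\subseteq B_R$, and numbers $c_j>0$ be given. Then $\cM_z=\sum_jc_j\int_{\Omega_j}w_z^{x+\gamma_j}\D x$ is an attainable medium.
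\end{lemma}

\begin{proof}
The form $\cM_z$ is bounded on $L^2(\RR^3,\CC^3)$, and it has the required signs by the definition of $w_z^\gamma$. For real $U$,
\begin{equation}\label{eq:minmax}
\begin{aligned}
  t^\cM(U,U)&=\min_W\big(\cA(W,W)+\cM(U-W,U-W)\big)\\
  &=2\cM(Z_0,U)-\cM(Z_0,Z_0)-\|\cM(Z_0,\cdot)\|_*^2 ,
\end{aligned}
\end{equation}
where $W_0$ is the minimizer and $Z_0=U-W_0$. The second line follows from $\cM(Z_0,\cdot)=\cA(W_0,\cdot)$.

\emph{Step 1: the wires.} Let $r$ and $\delta$ be as in Lemma~\ref{lem:wire}. For each $j$ take $\lfloor\ell c_j|\Omega_j|\rfloor$ translates $x+\gamma_j$, with independent points $x$ distributed uniformly in $\Omega_j$. The $2\delta$-neighborhood of the surface $\{\gamma_i(\tau)-\gamma_j(\tau')\}$ has volume $O(\delta)$. So, with probability $1-O(\ell^2\delta)\to1$, the $\delta$-neighborhoods of all these arcs are disjoint. Prolong each arc by $2r$ at both ends, and let $D_\ell$ be the union of the curved cylinders of radius $r$ with flat ends around the prolonged arcs. Each cylinder contains the $r$-neighborhood of its arc and lies in the $3r$-neighborhood. The limits in the next two steps hold in probability.

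\emph{Step 2: upper bound.} Let $U,W\in C_c^\infty$. Let $W_\ell$ be the sum over all arcs of the fields from Lemma~\ref{lem:wire}(a) for $Z=U-W$. By the law of large numbers, $\cA(W_\ell,W_\ell)\to\cM(Z,Z)$. The volume of the support of $W_\ell$ tends to zero, so $\cA(W,W_\ell)\to0$. Since $W+W_\ell=U$ in $D_\ell$,
\[
  t^{D_\ell}(U,U)\le\cA(W,W)+\cM(U-W,U-W)+o(1).
\]

\emph{Step 3: lower bound.} Let $U,Z\in C_c^\infty$. Let $J_\ell$ be $\ell^{-1}$ times the sum over all arcs of the currents $J_r$ from Lemma~\ref{lem:wire}(b). Then $J_\ell$ vanishes on $X_{D_\ell}$, which implies $t^{D_\ell}(U,U)\ge2J_\ell(U)-\|J_\ell\|_*^2$. We have $J_\ell(U)\to\cM(Z,U)$. Expand $\|J_\ell\|_*^2$ as a double sum over the arcs. The diagonal part tends to $\cM(Z,Z)$.

By \eqref{eq:mean}, each off-diagonal term is $\ell^{-2}(1+O(r^2))$ times the mutual energy \eqref{eq:dual} of the two line currents. As a function of the two translation vectors $x,x'$, this energy does not depend on $\ell$. It is bounded by $C\iint|x+\gamma_i(\tau)-x'-\gamma_j(\tau')|^{-1}\D\tau\D\tau'$ and is therefore square integrable. Terms belonging to disjoint pairs of arcs are independent, so the off-diagonal part has variance $O(1/\ell)$. By Fubini's theorem, its mean tends to $\|\cM(Z,\cdot)\|_*^2$. Thus
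\[
  t^{D_\ell}(U,U)\ge2\cM(Z,U)-\cM(Z,Z)-\|\cM(Z,\cdot)\|_*^2-o(1).
\]
Along a subsequence, these estimates hold almost surely for all rational $y$ and all $U,W,Z$ in a countable dense set. Fix such a realization. Then \eqref{eq:minmax} gives $t^{D_\ell}\to t^\cM$.

\emph{Step 4: a single tube.} Fix $\ell$. Choose a smooth embedded arc $\Gamma\subseteq B_R$ that runs through the axes of all the cylinders and otherwise avoids their closures. This is possible because $B_R\setminus\overline{D_\ell}$ is connected and stays so when arcs are removed. We let $\Gamma$ follow each prolonged arc a little beyond the ends of its cylinder. Let $D^{(n)}$ be a tube around $\Gamma$ whose radius is $r$ along the axes, is $1/n$ at parameter distance more than $1/n$ from them, and is monotone in between. For large $n$ this tube is embedded and contains $D_\ell$, and it lies in any given neighborhood of $\overline{D_\ell}\cup\Gamma$.

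Smooth fields $V$ with compact support outside $\overline{D_\ell}$ are dense in $X_{D_\ell}$. If $\psi$ is a logarithmic cutoff around $\Gamma$ as in Lemma~\ref{lem:wire}, then $(1-\psi)V\in X_{D^{(n)}}$ for large $n$, and $\|\psi V\|_X$ can be made arbitrarily small. Now $t^D(U,U)$ is the squared $\cA$-distance from $U$ to $X_D$, and $X_{D^{(n)}}\subseteq X_{D_\ell}$. Hence $t^{D^{(n)}}\to t^{D_\ell}$. A diagonal sequence completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:medium}]
For one summand and small $\rho>0$ consider the helix
\[
  \gamma(\tau)=\rho\,\big(2b_\rho\cos\zeta\tau,\ 2b_\rho\sin\zeta\tau,\ a\tau\big),\quad0\le\tau\le L,\qquad
  b_\rho=b+\rho,\quad\zeta=\frac{\sqrt{1-a^2\rho^2}}{2b_\rho\,\rho}.
\]
It is parametrized by arc length and has diameter $O(\rho)$. We claim that for $U\in X$ and $\imag z>0$, uniformly for $\|V\|_X\le1$, the form $\rho^{-2}\int_\Omega w_z^{x+\gamma}(U,V)\D x$ converges as $\rho\to0$ to
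\begin{equation}\label{eq:uniaxial}
  -\int_\Omega\Big(\lambda_L(z)\,(aU+b\curl U)_3\,(aV+b\curl V)_3+2b^2Lz^2\,(U_1V_1+U_2V_2)\Big)\D x .
\end{equation}

The homotopy formula of the Poincar\'e lemma gives
\begin{equation}\label{eq:poincare}
  \frac{U(x+\gamma)\cdot\gamma'}{\rho}
  =\frac{\mathrm d}{\mathrm d\tau}\int_0^1U(x+\sigma\gamma)\cdot\frac\gamma\rho\D\sigma
  +\int_0^1\sigma\,(\curl U)(x+\sigma\gamma)\cdot\frac{\gamma\times\gamma'}{\rho}\D\sigma .
\end{equation}
The coefficients $\gamma/\rho$ and $\gamma\times\gamma'/\rho$ are uniformly bounded. Since $w_z$ is bounded on $H^{-1}(0,L)$, our forms are uniformly bounded on $X$. By the continuity of translations in $L^2$, replacing the argument $x+\sigma\gamma$ of $U$ and $\curl U$ by $x$ causes an error $o(1)\|V\|_X$. After this replacement, the two integrals in \eqref{eq:poincare} for $V$ are paired with finite sums of products $\mathbf 1_\Omega(x)g(x)\,c_\rho(\tau)$. Here $g$ is a component of $U$ or $\curl U$, and $c_\rho$ is bounded in $L^2(0,L)$. Moving the translations from $V$ onto $\mathbf 1_\Omega g$ shows that we may freeze the argument of $V$ too, again with an error $o(1)\|V\|_X$.

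It remains to compute with constant vectors $U$ and $\curl U$. The third component of $\gamma\times\gamma'/\rho$ tends to $2b$. The other two tend to zero weakly in $L^2(0,L)$, hence strongly in $H^{-1}(0,L)$. So the frozen right-hand side of \eqref{eq:poincare} equals
\[
  (aU+b\curl U)_3+\phi_U'+o(1)\quad\text{in }H^{-1}(0,L),\qquad\phi_U=2b\,(U_1\cos\zeta\tau+U_2\sin\zeta\tau),
\]
and $\phi_U\to0$ weakly in $L^2(0,L)$. Solving $-\iota''-z^2\iota=1$ with zero boundary values shows that $w_z$ takes the value $-z^2\int\iota\D\tau=-\lambda_L(z)$ on the pair $(1,1)$. On $(\phi_U',\phi_V')$ it equals $-z^2\int\phi_U\phi_V\D\tau$ plus a compact form in $(\phi_U,\phi_V)$, and therefore tends to $-2b^2Lz^2(U_1V_1+U_2V_2)$. The mixed terms tend to zero. This proves \eqref{eq:uniaxial}.

Now apply Lemma~\ref{lem:cloud} with density $c/\rho^2$ to $\gamma$ and its two images under cyclic permutations of the coordinates, for all summands together. The resulting attainable media converge strongly, as operators from $X$ to $X^*$, to the sum in the theorem. So this sum is a medium. The forms $\cA_z+\cM_z$ are uniformly coercive, so the forms $t_z^\cM$ converge as well, and the limit is attainable.
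\end{proof}

At real wave numbers the tubes may have resonances that the medium does not have. Conservation of energy shows that these affect only a set of small measure.

\begin{lemma}\label{lem:real}
Let the tubes $D_n$ attain the medium $\cM$, and let $K\subseteq I$ be open. Suppose that $t^\cM_z(U,V)$ extends continuously to $K$ for all $U,V\in X$, and that the operator $T_\cM(k)$ defined from $t^\cM_k$ by \eqref{eq:Tt} satisfies \eqref{eq:unitary} for $k\in K$. Then $\|T_{D_n}-T_\cM\|_\hs\to0$ in $L^2_{\rm loc}(K)$, and hence in measure on $K$.
\end{lemma}

\begin{proof}
Let $f_n(k)$ be a matrix element of $T_{D_n}(k)$ or its trace. By \eqref{eq:Tt} and \eqref{eq:t}, $f_n$ is the boundary value of a holomorphic function with $|f_n(z)|\le C/\imag z$ for $\frac13\le|z|\le2$, uniformly in $n$. For the trace, this function is an integral over forward directions as in the definition of $h$. These functions converge pointwise in the upper half-plane to the corresponding function for $\cM$, which is continuous up to $K$. For $\psi\in C_c^\infty(K)$, the Cauchy--Riemann equations give
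\[
  \int f_n\psi\D k=\int f_n(k+\I)\,(\psi+\I\psi')\D k-\int_0^1\!\!\int y\,f_n(k+\I y)\,\psi''\D k\D y .
\]
By dominated convergence, $f_n$ converges in the sense of distributions on $K$. For the trace, \eqref{eq:unitary} turns this into $\int\psi\|T_{D_n}\|_\hs^2\D k\to\int\psi\|T_\cM\|_\hs^2\D k$. For the matrix elements it then gives weak convergence in $L^2_{\rm loc}(K;\hs)$. Weak convergence and convergence of the norms imply the claim.
\end{proof}

\section{The Construction of Broadband Tubes}\label{sec:design}

We now prove Theorem~\ref{thm:tubes}. In this section the implied constants may depend on $\theta$. Let $R$, $s$ and $\beta$ be as in part (a). We use $N$ well separated balls of radius $s$, each resonating at its own wave number. At a given $k$, the response to positive helicity comes mainly from the few balls near resonance. The response to negative helicity, which \eqref{eq:small} forces to be present, is spread over all $N$ balls and so has a small Hilbert--Schmidt norm.

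Let $N=8^q$. For $j=\sum_lj_l2^l\in\{0,\dots,N-1\}$ with binary digits $j_l$, let
\[
  x_j=C_1\,s\,N^{1/6}\sum_{l=0}^{q-1}2^l\,(j_{3l},j_{3l+1},j_{3l+2}),\qquad\Omega_j=x_j+B_s .
\]
The constant $C_1\ge4$ is fixed in Lemma~\ref{lem:born}. The centers form a cubic grid with $N^{1/3}$ points on each edge, so that
\begin{equation}\label{eq:grid}
  \sum_{j\ne i}|x_i-x_j|^{-2}\le C\,(C_1s)^{-2}
\end{equation}
with an absolute constant $C$. We take the largest $q\ge0$ with $s+2C_1s(\sqrt N-1)<R$. Then $\overline{\Omega_j}\subseteq B_R$ for all $j$, and $\sqrt N\asymp R/s$ once $C_1$ is fixed.

Let $\omega_j=1-\frac\beta2+\frac\beta N(j+\frac12)$. For a small parameter $\eta>0$ define
\begin{equation}\label{eq:design}
  \cM_z(U,V)=-\frac{\eta\beta}{Ns}\sum_j\int_{\Omega_j}\Big(\lambda_{\pi/\omega_j}(z)\,(\omega_jU+\curl U)\cdot(\omega_jV+\curl V)+\mu_j(z)\,U\cdot V\Big)\D x ,
\end{equation}
where
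\[
  \mu_j(z)=\frac{4\pi z^2}{\omega_j}+2\lambda_{2\pi}(z).
\]
This medium is attainable by Theorem~\ref{thm:medium}, applied in each ball with $(a,b,L)=(\omega_j,1,\pi/\omega_j)$ and with $(a,b,L)=(\sqrt2,0,2\pi)$. The second family of wires cancels the transverse polarizability of the first at the center of the band. Indeed, $\lambda_{2\pi}$ is smooth on $I$ with $\lambda_{2\pi}(1)=-2\pi$, so
\begin{equation}\label{eq:mu}
  |\mu_j(k)|\lesssim\beta,\qquad k\in I_\beta .
\end{equation}

Let $K$ be the set of interior points of $I_\beta$ whose distance from every $\omega_j$ exceeds $\theta\beta/(4N)$. Then $|K|=(1-\theta/2)\beta$. Fix $k\in K$, let $\omega_{j_*}$ be a resonance nearest to $k$, and put $\jj=1+|j-j_*|\le N$. We have $\lambda_{\pi/\omega_j}(k)=\frac2k(\tan u-u)$ with $u=\pi k/(2\omega_j)\in[\pi/4,\pi]$. On this interval $\tan u-u$ has one simple pole and no zero. Hence
\begin{equation}\label{eq:lambda}
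  |\lambda_{\pi/\omega_j}(k)|\asymp\frac1{|\omega_j-k|}\asymp\frac N{\beta\jj}.
\end{equation}

We first study the Born approximation $T_1$, obtained by replacing $t_k$ by $\cM_k$ in \eqref{eq:Tt}. Its components are
\begin{equation}\label{eq:T1}
  T_1^{pq}=\frac k{16\pi^2}\,\frac{\eta\beta}N\sum_jm_j^{pq}A_j^{pq},\qquad
  m_j^{pq}=\lambda_{\pi/\omega_j}(k)\,(\omega_j+pk)(\omega_j+qk)+\mu_j(k),
\end{equation}
for $p,q\in\{+,-\}$, where $(A_j\varphi,\psi)=s^{-1}\int_{\Omega_j}E^i_k[\varphi]\cdot\overline{E^i_k[\psi]}\D x$. By \eqref{eq:mu} and \eqref{eq:lambda},
\begin{equation}\label{eq:m}
  |m_j^{--}|\lesssim\beta,\qquad|m_j^{+-}|\lesssim1,\qquad|m_j^{++}|\lesssim N/\beta,\qquad|m_{j_*}^{++}|\gtrsim N/\beta .
\end{equation}
The constants here do not depend on $C_1$. The last estimate requires $\beta^2/N$ to be small. This follows from $\beta^2s/R\le c_\theta$ if $c_\theta$ is chosen after $C_1$.

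\begin{lemma}\label{lem:born}
If $C_1$ is large enough, depending only on $\theta$, then
\[
  \|T_1^{++}\|_\hs\gtrsim\eta s,\qquad\|T_1^{--}\|_\hs\lesssim\eta s\,\beta^2N^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma_+(x)=\int_{\Sph}e(d)\overline{e(d)}^\top\E^{\I k\,d\cdot x}\D s(d)$ and $\Gamma_-=\Gamma_+^\top$. With the Frobenius norm,
\[
  (A_i^{pp},A_j^{pp})_\hs=s^{-2}\int_{\Omega_i}\int_{\Omega_j}|\Gamma_p(x-y)|^2\D x\D y .
\]
Stationary phase gives $|\Gamma_p(x)|\lesssim(1+|x|)^{-1}$, while $\tr\Gamma_p(x)=4\pi\sin(k|x|)/(k|x|)$. Since $s\ge\frac12$, it follows that $\|A_j^{pp}\|_\hs\asymp s$. By \eqref{eq:grid}, $\sum_{j\ne i}(A_i^{pp},A_j^{pp})_\hs\le Cs^2/C_1^2$ with an absolute constant $C$. Hence \eqref{eq:T1} and \eqref{eq:m} give
\[
  \|T_1^{--}\|_\hs^2\lesssim(\eta\beta^2/N)^2\,Ns^2,\qquad
  |(T_1^{++},A_{j_*}^{++})_\hs|\ge\eta s^2\,(c-C/C_1^2),
\]
where $c,C>0$ depend only on $\theta$. Both claims follow.
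\end{proof}

Next we show that multiple scattering does not destroy these estimates. The point is that $\eta$ can be chosen independently of $N$, $s$ and $\beta$.

\begin{lemma}\label{lem:multiple}
If $\eta$ is small enough, depending only on $\theta$, then the medium \eqref{eq:design} satisfies the hypotheses of Lemma~\ref{lem:real} on $K$, and for $k\in K$
\[
  \|T_\cM^{++}\|_\hs\gtrsim\eta s,\qquad
  \|T_\cM^{--}\|_\hs\lesssim\eta s\,\beta^2N^{-1/2},\qquad
  \|T_\cM^{+-}\|_\hs\lesssim\eta s\,\beta N^{-1/4}.
\]
\end{lemma}

\begin{proof}
Define a weight $\varrho$ by $\varrho=s^{-1}\jj^{-1/2}$ in $\Omega_j$ and $\varrho=0$ elsewhere. The indices with $\jj\le8^n$ lie in at most three blocks of the form $[8^nl,8^n(l+1))$. In each block, every coordinate of $x_j$ takes at most $2^n$ values. So for each coordinate axis, the supremum of $\varrho$ over the planes orthogonal to that axis has an integral of at most $C\sum_n2^n8^{-n/2}<\infty$.

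Let $\cR(z)$ map a source $g\in L^2(\RR^3,\CC^6)$ to $(W,\curl W)$, where $\cA_z(W,V)=\int g\cdot(V,\curl V)\D x$ for all $V\in X$. Put $\bR(z)=\varrho^{1/2}\cR(z)\varrho^{1/2}$. By Lemma~\ref{lem:resolvent} in the appendix, $\bR$ is continuous up to $I$ and $\|\bR\|\lesssim1$ near $I$. Write $BU=\varrho^{1/2}(U,\curl U)$, and define a symmetric matrix function $\bM(z)$ on $\bigcup_j\Omega_j$ by $\cM_z(U,V)=-\int\bM(z)BU\cdot BV\D x$, reading off its entries from \eqref{eq:design}. At $z=k$ it is real. By \eqref{eq:mu} and \eqref{eq:lambda}, in $\Omega_j$ we have
\begin{equation}\label{eq:M}
  |\bM|\lesssim\eta\jj^{-1/2},\qquad
  |\bM\,(u,-ku)|\lesssim\eta\beta N^{-1}\jj^{1/2}\,|u|\quad\text{for }u\in\CC^3 .
\end{equation}
For small $\eta$ we thus have $\|\bR\|\,\|\bM\|\le\frac12$ for $z$ near $k$. The equation that defines $t^\cM_z$ gives $BW=-\bR\bM(BU-BW)$. Therefore
\[
  t^\cM_z(U,V)=-\int\big((1-\bM\bR)^{-1}\bM\,BU\big)\cdot BV\D x ,
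\]
which is continuous up to the real axis near $k$. With $\bH\varphi=BE^i_k[\varphi]$ and $c_k=k/(16\pi^2)$, we obtain
\begin{equation}\label{eq:TM}
  T_\cM=c_k\,\bH^*(1-\bM\bR)^{-1}\bM\bH=T_1+c_k\,(\bM\bH)^*\,\bR\,(1-\bM\bR)^{-1}\,\bM\bH .
\end{equation}
The imaginary part of the outgoing dyadic Green's function is $c_k\int_{\Sph}(1-dd^\top)\E^{\I k\,d\cdot x}\D s(d)$. Thus $\imag\bR(k)=c_k\bH\bH^*$, and in particular $\|\bH\|\lesssim1$. As $\bM$ is self-adjoint, $S=(1-\bM\bR)^{-1}\bM$ satisfies $\imag S=S^*(\imag\bR)S$. This proves \eqref{eq:unitary} for $T_\cM$.

Finally, $\|\mathbf 1_{\Omega_j}\bH\|_\hs^2\lesssim s^2\jj^{-1/2}$, and the values of $\bH\cP^-\varphi$ have the form $(u,-ku)$. Using \eqref{eq:M}, $\sum_j\jj^{-3/2}\lesssim1$ and $\sum_j\jj^{1/2}\le N^{3/2}$, we find
\begin{align*}
  \|\bM\bH\|&\lesssim\eta,&\|\bM\bH\|_\hs&\lesssim\eta s,\\
  \|\bM\bH\cP^-\|&\lesssim\eta\beta N^{-1/2},&\|\bM\bH\cP^-\|_\hs&\lesssim\eta s\,\beta N^{-1/4}.
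\end{align*}
The first form of \eqref{eq:TM} now gives the bound for $T_\cM^{+-}$. The second gives
\[
  \|T_\cM^{++}-T_1^{++}\|_\hs\lesssim\eta^2s,\qquad
  \|T_\cM^{--}-T_1^{--}\|_\hs\lesssim\eta^2s\,\beta^2N^{-3/4}.
\]
For small $\eta$, the remaining two bounds follow from Lemma~\ref{lem:born}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tubes}]
(a) Fix $\eta$ as in Lemma~\ref{lem:multiple}, and let the tubes $D_n$ attain \eqref{eq:design}. By Lemma~\ref{lem:real}, for large $n$ the three estimates of Lemma~\ref{lem:multiple} hold for $T_{D_n}$ on all of $K$ except a set of measure $\theta\beta/2$. At these wave numbers $\|T_{D_n}\|_\hs\gtrsim s$, and \eqref{eq:Jbounds} gives
\[
  1-\cJ_{D_n}(k)\lesssim\beta^2N^{-1/2}\asymp\beta^2s/R .
\]

(b) Use \eqref{eq:design} with $N=1$ and $s=R/2$. The formula in the proof of Lemma~\ref{lem:born} shows that $\|A_0^{++}\|_\hs=\|A_0^{--}\|_\hs>0$. Since $A_0$ is positive semidefinite, $\|A_0^{+-}\|_\hs\le\|A_0^{++}\|_\hs$. By \eqref{eq:m}, the right-hand side of \eqref{eq:Jbounds}, evaluated for $T_1$, is $O(\beta^2)$ on $K$, independently of $R$. For small $\eta$, now depending on $R$, the formula \eqref{eq:TM} and the hypotheses of Lemma~\ref{lem:real} hold as before. Moreover $T_\cM=T_1+O(\eta^2)$ uniformly on $K$, while $T_1$ is linear in $\eta$. Fix $\eta$ small enough and conclude as in (a).
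\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:weak}]
Apply Theorem~\ref{thm:tubes}(a) with $\theta=\frac12$ and $\beta=\min\{\frac23,c\sqrt{\eps R/s}\}$ for a small absolute constant $c$. We obtain a tube with $\cJ_D\ge1-\eps$ and $\sigma_D\ge\pi c_\theta^2s^2$ on a set of measure at least $\beta/2$.

For Theorem~\ref{thm:main}, take $Q_0=c_\theta^2/4$ and $s=\frac R2\sqrt{Q/Q_0}\in[\frac12,\frac R2]$. Then $\pi c_\theta^2s^2=Q\pi R^2$ and $\sqrt{R/s}\asymp Q^{-1/4}$. For Theorem~\ref{thm:weak}, take $s=\frac12$ if $R\ge1$. If $R<1$, use Theorem~\ref{thm:tubes}(b) with $\beta=c\sqrt\eps$.
\end{proof}

\section{Conclusions}

The distance $\eps$ from maximal em-chirality, the relative bandwidth $\beta$ and the scattering efficiency $Q$ of a perfect conductor are tied together by the law $\eps\gtrsim\beta^2\sqrt Q$, and its order is attained. A narrow band is therefore not a necessary feature of highly em-chiral conductors, but a wide band has to be paid for by size or by scattering strength. Tubes achieve the optimal order, so restricting a shape optimization to tubular objects costs at most a constant factor in bandwidth.

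Several questions remain open. We have not determined the best constants, nor the exact power of $1+R$ in Theorem~\ref{thm:weak}, where arbitrarily weak scatterers are admitted. Our tubes are controlled only outside a set of wave numbers of small measure. They are also extremely long and thin. The upper bounds apply equally to thick tubes such as those of \cite{AGKS}, but we do not know how closely they can be approached when a minimal wire radius is prescribed.

\appendix

\section{A weighted estimate for the free resolvent}

The following estimate is obtained by the classical argument of Agmon \cite{Agmon}. We include it because we need a constant that does not depend on the size of the support of the weight.

\begin{lemma}\label{lem:resolvent}
Let $0\le\varrho\le2$ have compact support. Suppose that $\varrho(x)\le\varrho_l(x_l)$ and $\int_\RR\varrho_l\le A$ for $l=1,2,3$. Then $\varrho^{1/2}\cR(z)\varrho^{1/2}$ is norm continuous up to $I$, and its norm on $L^2(\RR^3,\CC^6)$ is at most $C(1+A)$ for $\imag z\ge0$ and $z$ in a fixed neighborhood of $I$. The constant $C$ is absolute.
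\end{lemma}

\begin{proof}
For $g=(g_1,g_2)$ we have $W=(1+z^{-2}\nabla\dive)(-\Delta-z^2)^{-1}(g_1+\curl g_2)$. Since $\dive\curl=0$ and $\curl\nabla=0$, the operator $\cR(z)$ is a Fourier multiplier with symbol $P_z(\xi)/(|\xi|^2-z^2)$, where $P_z$ is a matrix polynomial of degree two. Continuity follows from that of $(-\Delta-z^2)^{-1}:L^2_{\rm comp}\to H^2_{\rm loc}$. So it suffices to prove the bound for $\imag z>0$.

Let $k=\real z$. Take a smooth partition of unity $\chi_0+\chi_1+\chi_2+\chi_3=1$, depending only on $\xi/k$, such that $\chi_0$ vanishes near $|\xi|=k$ and $\chi_l$ has compact support in $\{|\xi|^2-\xi_l^2\le\frac34k^2\}$ for $l=1,2,3$. The part of the symbol belonging to $\chi_0$ is bounded and contributes $O(1)$.

Consider $\chi_3$; the other two parts are analogous. For fixed $\xi'=(\xi_1,\xi_2)$, the multiplier acts in $x_3$ by convolution with a function of uniformly bounded $L^1$-norm, followed by convolution with $\I\E^{\I\zeta|x_3|}/(2\zeta)$. Here $\zeta^2=z^2-|\xi'|^2$, $\imag\zeta>0$ and $|\zeta|\gtrsim1$. The resulting kernel is uniformly bounded. By Plancherel's theorem in $(x_1,x_2)$, this part of $\cR(z)$ maps $L^1(\RR;L^2(\RR^2))$ boundedly into $L^\infty(\RR;L^2(\RR^2))$. Multiplication by $\varrho^{1/2}$ maps $L^2(\RR^3)$ into the first of these spaces, and the second into $L^2(\RR^3)$, each time with norm at most $A^{1/2}$.
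\end{proof}

\end{document}
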